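\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SR}{\mathrm{SR1}}
\DeclareMathOperator{\diag}{diag}

\title[A Short Proof of the Compact Representation]{A Short Proof of the Compact Representation of the Full Broyden Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the compact representation of the
full Broyden class of quasi-Newton updates, a theorem of DeGuchy, Erway, and
Marcia. The initial matrix is assumed to be symmetric and every update to be
well defined. The Broyden parameter may take any real value at each iteration,
so that rank-one and rank-two updates may be mixed. Instead of constructing the
middle matrix of the representation by block inversion, we read the rows of the
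linear system that defines it. These give three scalar equations for each
update, which have the same form for both ranks. One identity for vectors then
yields the representation, together with the existence of the inverse that
appears in it.
\end{abstract}

\maketitle

\section{Introduction}

A quasi-Newton method for minimizing a smooth function $f:\R^n\to\R$ replaces
the Hessian at the iterate $x_j$ by a matrix $B_j$, which is revised using the
vectors $s_j=x_{j+1}-x_j$ and $y_j=\nabla f(x_{j+1})-\nabla f(x_j)$. Writing
\[
  b_j=s_j^TB_js_j \quad\text{and}\quad d_j=s_j^Ty_j,
\]
the Broyden class consists of the updates
\begin{equation}\label{eq:update}
  B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{b_j}+\frac{y_jy_j^T}{d_j}
          +\phi_jb_jw_jw_j^T,
  \qquad
  w_j=\frac{y_j}{d_j}-\frac{B_js_j}{b_j},
\end{equation}
with $\phi_j\in\R$. The values $\phi_j=0$ and $\phi_j=1$ give the BFGS and DFP
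updates, and the interval between them gives the \emph{restricted} class. The
value $\phi_j^{\SR}=d_j/(d_j-b_j)$ gives the symmetric rank-one (SR1) update.

A \emph{compact representation} expresses the result of $k+1$ updates as
$B_{k+1}=B_0+\Psi M\Psi^T$, where $\Psi$ has at most $2(k+1)$ columns.
Limited-memory methods use such formulas to solve linear systems and to compute
eigenvalues without forming $B_{k+1}$. Byrd, Nocedal, and Schnabel~\cite{BNS}
found them for BFGS and SR1 matrices, and Erway and Marcia~\cite{EM} for the
restricted class. DeGuchy, Erway, and Marcia~\cite[Theorem~1]{DEM} obtained the
general result, in which the parameters $\phi_0,\dots,\phi_k$ are arbitrary.

In this paper, we give a simpler proof of that result. The proof
in~\cite{DEM}, which is the only earlier one known to us, is an induction on
the middle matrix $M$. It inverts the $2\times2$ coefficient matrix of one
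update, inverts partitioned matrices of growing size, and carries permutations
through each step. Both the base case and the inductive step are done twice,
once for each rank. Our proof computes no inverse and compares no middle
matrices of different sizes. It takes a solution of the linear system with
matrix $M^{-1}$ and observes that the rows of this system are statements about
two sequences of partial sums. These sums are modeled on the two-loop recursion
of Nocedal~\cite{Noc}; the connection is described in Section~\ref{sec:loop}.

The rest of the paper has three sections. Section~2 recalls the earlier
representations and related work. Section~3 contains one lemma, the theorem,
and its proof, followed by a discussion. Section~4 concludes.

\subsection{Notation and assumptions}
Fix $k\ge0$. We assume that $B_0$ is symmetric and that \eqref{eq:update} is
well defined, that is,
\begin{equation}\label{eq:assume}
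  b_j\ne0 \quad\text{and}\quad d_j\ne0 \qquad (0\le j\le k).
\end{equation}
Every $B_j$ is then symmetric. Apart from \eqref{eq:assume}, the vectors $s_j$
and $y_j$ are arbitrary, and no $B_j$ is required to be definite or
nonsingular. Let
\[
  S_k=(s_0\ \cdots\ s_k),\qquad Y_k=(y_0\ \cdots\ y_k),\qquad
  \Psi_k=(B_0S_k\ \ Y_k),
\]
and let $L_k$ and $D_k$ be the strictly lower triangular part and the diagonal
part of $S_k^TY_k$. Vectors in $\R^{k+1}$ are indexed from $0$, and $I_m$ is
the identity matrix of order $m$.

We call $j$ an \emph{SR1 index} if $b_j\ne d_j$ and $\phi_j=\phi_j^{\SR}$.
Equivalently, $j$ is an SR1 index if and only if the number
\[
  \tau_j=1+\phi_jb_j\left(\frac1{d_j}-\frac1{b_j}\right)
\]
is zero.

\section{Compact representations for special members of the class}

Suppose that $B_0$ is positive definite, every $d_j$ is positive, and every
$\phi_j$ equals the same $\phi\in[0,1]$. It is shown in~\cite{EM} that
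\begin{equation}\label{eq:restricted}
  B_{k+1}=B_0+\Psi_k
  \begin{pmatrix}
    -S_k^TB_0S_k+\phi\Lambda_k & -L_k+\phi\Lambda_k\\
    -L_k^T+\phi\Lambda_k & D_k+\phi\Lambda_k
  \end{pmatrix}^{-1}\Psi_k^T,
\end{equation}
where $\Lambda_k$ is diagonal with entries $(-(1-\phi)/b_j-\phi/d_j)^{-1}$. The
case $\phi=0$ is due to~\cite{BNS}, as is the formula for a sequence of SR1
updates:
\begin{equation}\label{eq:sr1}
  B_{k+1}=B_0+(Y_k-B_0S_k)\,(D_k+L_k+L_k^T-S_k^TB_0S_k)^{-1}(Y_k-B_0S_k)^T.
\end{equation}

The technique of~\cite{DEM}, in which the middle matrix is enlarged and then
inverted blockwise, comes from~\cite{EM}. Brust~\cite{Bru} applies the same
technique to other families of rank-two updates. Luk\v{s}an and
Vl\v{c}ek~\cite{LV} give a recursive matrix formulation for arbitrary Broyden
updates. Ek and Forsgren~\cite{EF} obtain a representation of the full class by
telescoping \eqref{eq:update}; it has different factors from the one considered
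here, and it requires each step to be taken along the quasi-Newton direction.
None of the results in this section is used in our proof.

\section{Compact representation for arbitrary Broyden updates}

We first describe the action of one update on one vector. The description holds
for every value of the parameter, including the SR1 value.

\begin{lemma}\label{lem:step}
Fix $j\le k$, omit the subscript $j$, and write $B_+$ for $B_{j+1}$. Suppose
that $z\in\R^n$ and $u,v,\mu\in\R$ satisfy
\begin{equation}\label{eq:three}
  s^TB(z+us)=\mu,\qquad y^Tz-dv=\mu,\qquad \tau\mu+\phi b(u+v)=0.
\end{equation}
Then $B_+z=B(z+us)+vy$. Moreover, if $z=0$, then $u=v=0$.
\end{lemma}

\begin{proof}
The first two equations give $s^TBz/b=\mu/b-u$ and $y^Tz/d=\mu/d+v$. The
difference of these quantities is $w^Tz$, so by the third equation
\begin{equation}\label{eq:mu}
  \phi b\,w^Tz=(\tau-1)\mu+\phi b(u+v)=-\mu.
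\end{equation}
Multiplying \eqref{eq:update} by $z$ now gives
\[
  B_+z=Bz-\Big(\frac\mu b-u\Big)Bs+\Big(\frac\mu d+v\Big)y-\mu w
      =B(z+us)+vy.
\]
If $z=0$, then $\mu=0$ by \eqref{eq:mu}, and the first two equations become
$bu=dv=0$.
\end{proof}

We state the theorem in the notation of~\cite{DEM}, and we include the
nonsingularity of the matrix to be inverted among its conclusions.

\begin{theorem}[DeGuchy, Erway, and Marcia]\label{thm:main}
Let $B_0$ be symmetric, and let $B_1,\dots,B_{k+1}$ be generated by
\eqref{eq:update} with any real $\phi_0,\dots,\phi_k$, subject to
\eqref{eq:assume}. If $j$ is an SR1 index, let $E_j=(-1\ \ 1)^T$ and
$\gamma_j=0$. Otherwise, let $E_j=I_2$ and
\[
  \gamma_j=\phi_j\left(-\frac{1-\phi_j}{b_j}-\frac{\phi_j}{d_j}\right)^{-1}
          =-\frac{\phi_jb_j}{\tau_j}.
\]
Set $\Pi_0=I_2$, $\Xi_0=E_0$, and, for $1\le j\le k$,
\[
  \Pi_j=\begin{pmatrix} I_j&0&0&0\\ 0&0&I_j&0\\ 0&1&0&0\\ 0&0&0&1\end{pmatrix},
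  \qquad
  \Xi_j=\begin{pmatrix}\Pi_{j-1}^T\Xi_{j-1}&0\\ 0&E_j\end{pmatrix}.
\]
Finally, let $\Gamma_k=\diag(\gamma_0,\dots,\gamma_k)$ and
\[
  \Omega_k=\begin{pmatrix}
    -S_k^TB_0S_k+\Gamma_k & -L_k+\Gamma_k\\
    -L_k^T+\Gamma_k & D_k+\Gamma_k
  \end{pmatrix}.
\]
Then $\Xi_k^T\Pi_k\Omega_k\Pi_k^T\Xi_k$ is nonsingular, and
\begin{equation}\label{eq:compact}
  B_{k+1}=B_0+\widehat\Psi_k\widehat M_k\widehat\Psi_k^T,
\end{equation}
where $\widehat\Psi_k=\Psi_k\Pi_k^T\Xi_k$ and
$\widehat M_k=(\Xi_k^T\Pi_k\Omega_k\Pi_k^T\Xi_k)^{-1}$.
\end{theorem}

\begin{proof}
Put $P=\Pi_k^T\Xi_k$ and $K=P^T\Omega_kP$, and denote the columns of
$I_{2(k+1)}$ by $e_0,\dots,e_k,e_0',\dots,e_k'$. Multiplication on the right by
$\Pi_k^T$ moves the two columns with index $k$ to the end, where $\Xi_k$
multiplies them by $E_k$ and treats the others recursively. Thus, as is also
noted in~\cite{DEM},
\[
  P=\big(\,(e_0\ \ e_0')E_0\ \ \cdots\ \ (e_k\ \ e_k')E_k\,\big).
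\]
In words, $P$ has the single column $e_j'-e_j$ for an SR1 index $j$, and the
two columns $e_j$ and $e_j'$ for any other index. These columns are linearly
independent.

\medskip\noindent
\textbf{The rows of the system.}
Let $x$ and $c$ be any vectors such that $Kc=\widehat\Psi_k^Tx$. Write
$Pc=\binom uv$ with $u,v\in\R^{k+1}$, and form the partial sums
\[
  z_j=x+\sum_{i=j}^{k}u_is_i,\qquad
  q_j=B_0z_0+\sum_{i=0}^{j-1}v_iy_i \qquad (0\le j\le k+1).
\]
The equation $Kc=\widehat\Psi_k^Tx$ says that the columns of $P$ are orthogonal
to
\[
  r=\Psi_k^Tx-\Omega_kPc=
  \begin{pmatrix}
    S_k^TB_0(x+S_ku)+L_kv-\Gamma_k(u+v)\\
    Y_k^Tx+L_k^Tu-D_kv-\Gamma_k(u+v)
  \end{pmatrix}.
\]
Since $(L_kv)_j=s_j^T\sum_{i<j}v_iy_i$ and
$(L_k^Tu)_j=y_j^T\sum_{i>j}u_is_i$, the two entries of $r$ with index $j$ are
\[
  s_j^Tq_j-\gamma_j(u_j+v_j)
  \quad\text{and}\quad
  y_j^Tz_{j+1}-d_jv_j-\gamma_j(u_j+v_j).
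\]
If $j$ is an SR1 index, these entries are equal, and $u_j+v_j=0=\tau_j$.
Otherwise both entries vanish, and $\tau_j\gamma_j=-\phi_jb_j$. In either case,
there is a number $\mu_j$ such that
\begin{equation}\label{eq:rows}
  s_j^Tq_j=\mu_j,\qquad y_j^Tz_{j+1}-d_jv_j=\mu_j,\qquad
  \tau_j\mu_j+\phi_jb_j(u_j+v_j)=0.
\end{equation}

\medskip\noindent
\textbf{The identity $q_j=B_jz_j$.}
This holds for $j=0$ by definition. If it holds for some $j\le k$, then, because
$z_j=z_{j+1}+u_js_j$, the equations \eqref{eq:rows} are exactly
\eqref{eq:three} with $z=z_{j+1}$. Lemma~\ref{lem:step} gives
$B_{j+1}z_{j+1}=q_j+v_jy_j=q_{j+1}$. Hence the identity holds for every $j$,
and since $z_{k+1}=x$,
\begin{equation}\label{eq:action}
  B_{k+1}x=q_{k+1}=B_0x+B_0S_ku+Y_kv=B_0x+\widehat\Psi_kc.
\end{equation}

\medskip\noindent
\textbf{Nonsingularity.}
If $Kc=0$, the above applies with $x=0$, so that $z_{k+1}=0$. Whenever
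$z_{j+1}=0$, the last part of Lemma~\ref{lem:step} gives $u_j=v_j=0$, and hence
$z_j=0$. Taking $j=k,\dots,0$ shows that $Pc=0$, and so $c=0$. Thus $K$ is
nonsingular. For any $x$ we may therefore take $c=K^{-1}\widehat\Psi_k^Tx$ in
\eqref{eq:action}, which proves \eqref{eq:compact}.
\end{proof}

The proof accounts for each part of the formula. The matrices $L_k$ and $L_k^T$
form the forward and backward partial sums. The matrices $\Gamma_k$ and $E_j$
encode the third equation of \eqref{eq:rows}. When $\tau_j\ne0$, that equation
can be solved for $\mu_j$, and the coefficient obtained is $\gamma_j$. When
$\tau_j=0$, it becomes the constraint $u_j+v_j=0$, which $E_j$ imposes by
merging two columns into one.

The formulas of Section~2 are the two extreme cases. If there is no SR1 index,
then $P$ is a permutation matrix and cancels from \eqref{eq:compact}; for
constant $\phi$ this leaves \eqref{eq:restricted}. If every index is an SR1
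index, then $P=(-I_{k+1}\ \ I_{k+1})^T$, and \eqref{eq:compact} is
\eqref{eq:sr1}.

\subsection{Relation to the two-loop recursion}\label{sec:loop}
Suppose that every update is a DFP update. Then $\tau_j=b_j/d_j$ and
$\mu_j=-d_j(u_j+v_j)$, so \eqref{eq:rows} reduces to
\[
  u_j=-\frac{y_j^Tz_{j+1}}{d_j},\qquad v_j=-u_j-\frac{s_j^Tq_j}{d_j}.
\]
One can compute $z_k,\dots,z_0$ from the first formula, and then
$q_1,\dots,q_{k+1}$ from the second. This is the two-loop recursion
of~\cite{Noc} with $s_j$ and $y_j$ interchanged. For other values of $\phi_j$,
the equations \eqref{eq:rows} couple the two sequences, and the relation
$q_j=B_jz_j$ separates them again. Propagating a linear relation between two
such sequences is a classical idea, known in optimal control as the sweep
method~\cite{BH}.

\section{Conclusion}

For a symmetric initial matrix and any well-defined sequence of Broyden
updates, the compact representation of~\cite{DEM} follows from the three scalar
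equations \eqref{eq:three}. Applying Lemma~\ref{lem:step} in increasing order
of $j$ gives the formula, and applying it in decreasing order shows that the
middle matrix exists. For algorithms that compute $\widehat M_k$ and solve
linear systems with $B_{k+1}$, we refer the reader to~\cite{DEM}.

\end{document}
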